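# Doubly Constrained Fair Clustering by a Single Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Fairness (**GF**) constrains the demographic make-up of every cluster, and Diversity in Center Selection (**DS**) constrains that of the centers. For the $k$-center objective, Dickerson, Esmaeili, Morgenstern and Zhang proved that an approximation algorithm for either constraint yields one for both, up to a small additive violation of **GF**. We derive both directions from one lemma with a one-paragraph proof. The idea is to fix the cluster sizes in advance. No center can then lose its cluster, and fair assignment becomes a network flow problem, so there is no linear program to solve, round or repair. The approximation ratios are at least as good as the original ones, and the additive violation drops from $3$ and $2$, respectively, to less than $1$.

## 1 Introduction

When a clustering sorts people into groups and names a representative for each, fairness can be demanded at two levels. The **GF** constraint [5, 4, 3] asks that each cluster contain the demographic groups in prescribed proportions. The **DS** constraint [10, 12] asks that each demographic group supply a prescribed number of the centers.

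Dickerson et al. [7] showed that the two demands can be met together (**GF+DS**). Their main result has two directions, Theorems 4.1 and 4.2 of their paper:

* An $\alpha_{\mathrm{DS}}$-approximation for **DS** gives a $2(1+\alpha_{\mathrm{DS}})$-approximation for **GF+DS** that violates **GF** by at most $3$.
* A **GF** solution of cost $\bar R$ can be turned into a solution of cost at most $2\bar R$ that satisfies **DS** and violates **GF** by at most $2$.

The obstacle is that a center counts towards **DS** only if its cluster is non-empty. The usual linear program for **GF** chooses the cluster sizes itself, and it may choose zero. Both [7] and the later work of Funk et al. [8] solve such a program and then repair its output. This raises the question of *whether the algorithm needs to choose the cluster sizes at all.*

**Our Contributions:** We show that it does not. Any clustering can be made fair, up to a violation below $1$, *with the same centers and the same cluster sizes*. The cost grows by at most twice the optimal **GF** radius. One lemma to this effect (Lemma 1) gives both directions of the result of [7], and its proof uses only the integrality of network flows. The proofs of the first direction compare as follows.

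| | Steps after the **DS** algorithm | Ratio | Violation |
|---|---|---|---|
| Dickerson et al. [7] | solve an LP; round by a flow; replace empty centers; split clusters and round again | $2+2\alpha_{\mathrm{DS}}$ | $\le 3$ |
| Funk et al. [8] | solve an LP; reroute its solution; round by a flow | $1+\alpha_{\mathrm{DS}}$ | $\le 2$ |
| This paper | solve a flow problem | $2+\alpha_{\mathrm{DS}}$ | $<1$ |

All three methods also search over the radius. Our guarantee implies that of [7]. It is incomparable with that of [8], which has a better ratio and a weaker violation bound. In the second direction we keep the cost $2\bar R$ and again get a violation below $1$. Complete proofs are in Appendix B.

## 2 Related Work

**Doubly constrained clustering.** The problem and the notion of an active center are due to [7], and so is the way we choose centers in Section 4.4. The closest later work is [8]. It solves a **GF** linear program with all points as candidate centers, and then shares the mass of each fractional cluster among the **DS** centers so that each receives at least one unit. Wu et al. [13] give a parameterized algorithm for the $k$-median version.

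Both [7] and [8] use the fact that a fractional share of a fair cluster is fair, and we use it too. To our knowledge, what is new here is the choice of shares. They make the load of every center an integer that is known beforehand, so the shares appear only in the analysis.

**Flows in fair clustering.** Flows have been used for **GF** since Chierichetti et al. [5]. Our network has the same shape as the one with which Bercea et al. [4] and Ahmadian et al. [1] round LP solutions, and which [7, 8] reuse. In those papers the bounds on the arcs are read off an LP solution, whereas ours come directly from the input clustering. (The violation of one reported in [4] is a distance to a fair fractional solution. It gives a violation of at most $2$ in the sense used here, because the cluster size is rounded as well.)

Davidson and Ravi [6] use total unimodularity to make a given clustering fairer with minimal changes. Mantuano et al. [11] assign one group at a time by flows with rounded bounds. The triangle inequality argument behind a ratio of the form $2+\alpha$ is standard; see Bera et al. [3].

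## 3 Preliminaries and Symbols

We work in the model of [7]. Let $\mathcal C$ be a set of $n$ points with a metric $d$. Each point $j$ has one color $\chi(j)\in\mathcal H$, and $X^h$ denotes the points of color $h$ in a set $X$.

A *solution* $(S,\phi)$ consists of at most $k$ centers $S\subseteq\mathcal C$ and an assignment $\phi:\mathcal C\to S$. Its cost is $\max_j d(j,\phi(j))$ and its clusters are $C_i=\phi^{-1}(i)$. The center $i$ is *active* if $C_i\ne\emptyset$. As in [7], a center need not be assigned to itself.

**Group Fair Clustering:** We are given bounds $0<\beta_h\le\alpha_h\le1$. A non-empty set $F$ is *fair* if $\beta_h\le |F^h|/|F|\le\alpha_h$ for every color $h$. A solution satisfies **GF** if its non-empty clusters are fair. Its *additive violation* is the least $\rho\ge0$ such that
$$\beta_h|C_i|-\rho\le|C_i^h|\le\alpha_h|C_i|+\rho\qquad\text{for all } i\in S,\ h\in\mathcal H .$$

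**Diverse Center Selection:** We are given integers $0\le k_h^l\le k_h^u$. A solution satisfies **DS** if all its centers are active and $k_h^l\le|S^h|\le k_h^u$ for every color $h$.

As in [7, 8], we consider feasible instances in which the **DS** bounds allow a total of $k$ centers. In particular,
$$\sum_h k_h^l\le k\le\sum_h k_h^u\qquad\text{and}\qquad k_h^l\le|\mathcal C^h|\ \text{ for all } h. \tag{1}$$

The optimal costs are denoted by $R^*_{\mathrm{GF}}$, $R^*_{\mathrm{DS}}$ and $R^*_{\mathrm{GF+DS}}$. Adding a constraint cannot lower the optimum, so the first two are at most the third.

## 4 Algorithms for GF+DS

### 4.1 Fixed Cluster Sizes

Suppose $(S,\psi)$ satisfies **DS**, and let $n_i=|\psi^{-1}(i)|$. We look only at assignments that give each center $i$ exactly $n_i$ points. All of them satisfy **DS**. Among them, **GF** only asks that $|C_i^h|$ lie between the constants $\beta_hn_i$ and $\alpha_hn_i$.

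To see why this restriction is cheap, take any partition of the points into fair sets. Replace each point by the uniform mixture of the fair set that contains it, and hand this mixture to the point's center. Every center keeps its load, and that load now consists of fair mixtures.

**Example:** A fair set has two red and two blue points, and $\psi$ sends three of them to center $a$ and one to center $b$. After mixing, each of the four points sends $3/4$ to $a$ and $1/4$ to $b$. The loads are still $3$ and $1$, and each is exactly half red.

### 4.2 The Rebalance Subroutine

Given the sizes $(n_i)_{i\in S}$ and a radius $R$, define the network $N(R)$ as follows.

* There is a node with supply $1$ for each point $j$, and a separate node with demand $n_i$ for each center $i$. There is an intermediate node $(i,h)$ for each center $i$ and color $h$.
* Whenever $d(i,j)\le R$, there is an arc $j\to(i,\chi(j))$ with bounds $[0,1]$.
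* For all $i$ and $h$, there is an arc $(i,h)\to i$ with bounds $\big[\lfloor\beta_hn_i\rfloor,\ \lceil\alpha_hn_i\rceil\big]$.

> **Algorithm 1: Rebalance$(S,\psi)$**
> 1. Set $n_i=|\psi^{-1}(i)|$ for each $i\in S$.
> 2. By binary search over the distances, find the least $R$ for which $N(R)$ has a feasible flow.
> 3. Take an integral feasible flow. Return $\phi$, where $\phi(j)$ is the center that receives the unit supplied by $j$.

This takes $O(\log n)$ maximum flow computations on networks with $O(nk)$ arcs.

**Lemma 1.** *Let $(S,\psi)$ be any solution. Suppose that $\mathcal C$ has a partition into fair sets such that*
$$d(j,\psi(j'))\le R\quad\text{whenever } j \text{ and } j' \text{ lie in the same set.} \tag{2}$$
*Then Rebalance$(S,\psi)$ returns an assignment with (a) the same cluster sizes as $\psi$, (b) additive violation less than $1$, and (c) cost at most $R$.*

The partition only has to exist. The subroutine is not given it.

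### 4.3 From a DS Algorithm to GF+DS

Here the fair sets of Lemma 1 are the clusters of an optimal **GF** solution.

> **Algorithm 2: FromDS**
> 1. Run the **DS** algorithm to get $(S,\psi)$. Set $\psi(i)=i$ for each $i\in S$.
> 2. Return $S$ with the assignment Rebalance$(S,\psi)$.

**Theorem 4.1.** *Given an $\alpha_{\mathrm{DS}}$-approximation algorithm for **DS**, Algorithm 2 finds in polynomial time a solution that satisfies **DS**, violates **GF** by less than $1$, and has cost at most*
$$2R^*_{\mathrm{GF}}+\alpha_{\mathrm{DS}}R^*_{\mathrm{DS}}\ \le\ (2+\alpha_{\mathrm{DS}})\,R^*_{\mathrm{GF+DS}}.$$

**Remark:** With $\alpha_{\mathrm{DS}}=3$ [9, 12] the ratio is $5$, compared with $8$ in [7] and $4$ in [8].

### 4.4 From a GF Solution to GF+DS

Here the fair sets are the non-empty clusters $\bar C_1,\dots,\bar C_{\bar k}$ of the given solution. Each of them contains every color. Following [7], we use this to choose diverse centers with at least one in each cluster.

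> **Algorithm 3: FromGF**
> 1. Write a list in which each color $h$ occurs $k_h^l$ times. While the list has fewer than $\bar k$ entries, append a color $h$ that occurs fewer than $k_h^u$ times.
> 2. For $t=1,\dots,\bar k$, put into $S$ a point of $\bar C_t$ whose color is the $t$-th entry. For each remaining entry, put into $S$ any new point of that color.
> 3. Let $\psi$ send each center to itself, and each other point of $\bar C_t$ to any center in $\bar C_t$.
> 4. Return $S$ with the assignment Rebalance$(S,\psi)$.

**Theorem 4.2.** *Given a **GF** solution of cost $\bar R$ with $\bar k\le k$ non-empty clusters, Algorithm 3 finds in polynomial time a solution that satisfies **DS**, violates **GF** by less than $1$, and has cost at most $2\bar R$.*

Since $R^*_{\mathrm{GF}}\le R^*_{\mathrm{GF+DS}}$, we obtain the following.

**Corollary 1.** *An $\alpha_{\mathrm{GF}}$-approximation algorithm for **GF** gives a $2\alpha_{\mathrm{GF}}$-approximation algorithm for **GF+DS** with additive violation less than $1$.*

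**Remark:** No constant below $1$ bounds the violation in Theorem 4.2 for every number of colors. Take $m$ points with distinct colors, and set $k=m$, $k_h^l=k_h^u=1$ and $\beta_h=\alpha_h=1/m$. A single cluster satisfies **GF**. However, **DS** forces $m$ singleton clusters, whose violation is $1-1/m$.

## 5 Other Clustering Objectives

This section records a by-product that is not needed for the theorems above. For a fixed integer $p\ge1$, let $\mathrm{cost}_p(\phi)=\big(\sum_j d(j,\phi(j))^p\big)^{1/p}$.

**Proposition 1.** *Theorem 4.1 also holds for the objective $\mathrm{cost}_p$, provided that Rebalance uses an integral minimum-cost flow in $N(\infty)$. Here the arc $j\to(i,\chi(j))$ costs $d(i,j)^p$ and all other arcs are free.*

So a $\gamma$-approximation for **DS** gives ratio $\gamma+2$ for doubly constrained $k$-median and $(\sqrt\gamma+2)^2$ for $k$-means, with violation below $1$. This improves on the ratios $\gamma+3$ and $\big(\sqrt{1+(\sqrt\gamma+1)^2}+1\big)^2$ of [8], which come with violation at most $2$.

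## References

1. S. Ahmadian, A. Epasto, R. Kumar, M. Mahdian. Clustering without over-representation. KDD 2019.
2. R. K. Ahuja, T. L. Magnanti, J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications.* Prentice Hall, 1993.
3. S. K. Bera, D. Chakrabarty, N. J. Flores, M. Negahbani. Fair algorithms for clustering. NeurIPS 2019. arXiv:1901.02393.
4. I. O. Bercea, M. Groß, S. Khuller, A. Kumar, C. Rösner, D. R. Schmidt, M. Schmidt. On the cost of essentially fair clusterings. APPROX 2019. arXiv:1811.10319.
5. F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. NIPS 2017.
6. I. Davidson, S. S. Ravi. Making existing clusterings fairer: algorithms, complexity results and insights. AAAI 2020.
7. J. Dickerson, S. A. Esmaeili, J. Morgenstern, C. J. Zhang. Doubly constrained fair clustering. NeurIPS 2023. arXiv:2305.19475.
8. N. Funk, A. Hennes, J. Hillebrand, S. Sturm. Constant-factor approximations for doubly constrained fair $k$-center, $k$-median and $k$-means. SWAT 2026. arXiv:2604.16061.
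9. M. Jones, H. L. Nguyen, T. Nguyen. Fair $k$-centers via maximum matching. ICML 2020.
10. M. Kleindessner, P. Awasthi, J. Morgenstern. Fair $k$-center clustering for data summarization. ICML 2019.
11. C. Mantuano, M. Kammermann, P. Baumann. Fast and effective algorithms for fair clustering at scale. arXiv:2605.13759, 2026.
12. H. L. Nguyen, T. Nguyen, M. Jones. Fair range $k$-center. arXiv preprint, 2022.
13. X. Wu, Q. Feng, J. Huang, J. Wang. Parameterized approximation algorithm for doubly constrained fair clustering. IJCAI 2025.

## A A Useful Fact

The following textbook fact is the only outside result used in the proofs.

**Fact A.1 (Flow integrality [2]).** *Consider a network with integer supplies and demands, and integer lower and upper bounds on its arcs. If it has a feasible real-valued flow, then it has a feasible integral flow. One maximum flow computation decides feasibility and finds such a flow. If the arcs have costs, the minimum cost is attained by an integral flow, which can be found in polynomial time.*

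## B Proofs

**Proof of Lemma 1.** For each set $F$ of the partition and each ordered pair $(j,j')\in F\times F$, including $j=j'$, send $1/|F|$ units along the path
$$j\ \longrightarrow\ \big(\psi(j'),\chi(j)\big)\ \longrightarrow\ \psi(j').$$
This path exists in $N(R)$ by (2).

* For fixed $j\in F$, the paths carry one unit in total out of $j$.
* For fixed $j'\in F$, they carry one unit in total into $\psi(j')$. Of this unit, $|F^h|/|F|\in[\beta_h,\alpha_h]$ passes through $(\psi(j'),h)$.

Sum the second statement over the $n_i$ points $j'$ with $\psi(j')=i$. Center $i$ receives exactly $n_i$ units, and the arc $(i,h)\to i$ carries between $\beta_hn_i$ and $\alpha_hn_i$. So $N(R)$ is feasible. By Fact A.1, Rebalance finds an integral flow at a radius of at most $R$, which gives (c). The demands force $|C_i|=n_i$, which is (a). The arc $(i,h)\to i$ carries $|C_i^h|$ units, so
$$\beta_h|C_i|-1<\lfloor\beta_hn_i\rfloor\le|C_i^h|\le\lceil\alpha_hn_i\rceil<\alpha_h|C_i|+1,$$
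which is (b). ∎

**Proof of Theorem 4.1.** Assigning each center to itself does not raise the cost of $\psi$, and it ensures that every center is active. The non-empty clusters of an optimal **GF** solution partition $\mathcal C$ into fair sets. If $j$ and $j'$ lie in the same one, then
$$d(j,\psi(j'))\le d(j,j')+d(j',\psi(j'))\le 2R^*_{\mathrm{GF}}+\alpha_{\mathrm{DS}}R^*_{\mathrm{DS}}.$$
Lemma 1 gives the stated cost and violation. The centers and cluster sizes are unchanged, so **DS** still holds. ∎

**Proof of Theorem 4.2.** By (1), line 1 ends with a list of length $\max\{\bar k,\sum_hk_h^l\}\le k$ in which each color $h$ occurs between $k_h^l$ and $k_h^u$ times. The first $\bar k$ choices in line 2 are possible because $|\bar C_t^h|\ge\beta_h|\bar C_t|>0$. If entries remain, then nothing was appended in line 1. In that case color $h$ occurs $k_h^l\le|\mathcal C^h|$ times, so the points of that color do not run out. Every center is assigned to itself, so $(S,\psi)$ satisfies **DS**.

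If $j,j'\in\bar C_t$, then $j$ and $\psi(j')$ both lie in $\bar C_t$, so $d(j,\psi(j'))\le2\bar R$. Lemma 1, applied to the partition $\bar C_1,\dots,\bar C_{\bar k}$, gives the stated cost and violation. The centers and cluster sizes are unchanged, so **DS** still holds. ∎

**Proof of Proposition 1.** Let $\phi^*$ be the assignment of an optimal **GF** solution for $\mathrm{cost}_p$. Build the feasible flow in the proof of Lemma 1 from its non-empty clusters. The cost of this flow is
$$W=\sum_F\ \sum_{j,j'\in F}\frac{1}{|F|}\,d(j,\psi(j'))^p .$$
For $j,j'\in F$ we have $\phi^*(j)=\phi^*(j')$, and hence
$$d(j,\psi(j'))\le d(j,\phi^*(j))+d(j',\phi^*(j'))+d(j',\psi(j')).$$
The weights $1/|F|$ sum to $1$ for each fixed $j$ and for each fixed $j'$. Minkowski's inequality with these weights therefore gives
$$W^{1/p}\le2\,\mathrm{cost}_p(\phi^*)+\mathrm{cost}_p(\psi).$$
By Fact A.1, the returned assignment $\phi$ has $\mathrm{cost}_p(\phi)^p\le W$. Properties (a) and (b) of Lemma 1 hold for every integral feasible flow, so **DS** and the violation bound follow as before. ∎
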